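# Necessary and Sufficient Conditions for Asymptotic Normality of the Stochastic Approximation Cut Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Cutting feedback protects one module of a Bayesian model from misspecification of another, but it leaves a target with an intractable normalizing function. The Stochastic Approximation Cut algorithm (SACut) of Liu and Goudie handles this function by reweighting the history of an auxiliary chain. It is known to satisfy a weak law of large numbers on compact spaces, with a biased limit and no rate. We prove a strong law on general spaces without continuity assumptions, and show that the limit is the exact cut distribution when the rounding step is omitted. We then prove a central limit theorem, with explicit variance, under two conditions: a finite $\chi^2$ divergence for one marginal, and a tail of order $o(t^{-1/2})$ for the importance ratio. With mixture weights these conditions are also necessary. If either fails, no rule for selecting among the auxiliary draws satisfies the central limit theorem for all bounded functions. We also find the exact rate for heavier polynomial tails, and give an implementation of linear cost in the compact setting.

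## 1 Introduction

Large Bayesian models are often assembled from modules that are not trusted equally. Suppose that data $Z$ inform a parameter $\varphi$ through a reliable module, while data $Y$ depend on $\varphi$ and a further parameter $\theta$ through a doubtful one. The cut distribution (Lunn et al., 2009; Plummer, 2015) allows only $Z$ to inform $\varphi$:

$$p_{cut}(\theta,\varphi)=p(\theta|Y,\varphi)\,p(\varphi|Z)=\frac{p(Y|\theta,\varphi)\,p(\theta)}{p(Y|\varphi)}\,p(\varphi|Z).$$

The factor $p(Y|\varphi)$ is rarely available, so a Metropolis–Hastings ratio for this density cannot be computed.

Most methods with guarantees run Markov chains for $\theta$ at every sampled $\varphi$. Nested MCMC (Plummer, 2015) becomes exact as the inner chains lengthen. Jacob, O'Leary and Atchadé (2020) obtain unbiased signed estimators, and hence the usual Monte Carlo rate, given couplings with controlled meeting times at each $\varphi$. Mathews et al. (2024) prove finite-sample bounds for sequential Monte Carlo. They assume mixing at each sampled $\varphi$ and bounded $\chi^2$ divergences between successive conditionals, and their cost bound for accuracy $\varepsilon$ is of order $\varepsilon^{-4}$ up to logarithms.

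SACut (Liu and Goudie, 2020) needs mixing in $\theta$ only on a finite grid of values of $\varphi$. Like the adaptive exchange algorithm (Liang et al., 2016), it runs Stochastic Approximation Monte Carlo (SAMC; Liang, Liu and Carroll, 2007) on the grid and resamples $\theta$ from the reweighted history. Liu and Goudie spread each resampled value over a cell of side $10^{-\kappa}$. Their Theorem 2 states that, on compact spaces and with continuous densities, averages of bounded functions converge in probability to integrals under an approximation $P^{(\kappa)}_{cut}$. They leave the rate open, and they have no law of large numbers for the unrounded, or naive, algorithm.

In this article we prove the following.

1. A strong law holds for every $\kappa$, including the naive case $\kappa=\infty$, where the limit is exactly $P_{cut}$. Compactness, continuity and moment conditions on the importance ratios are not needed (Theorem 1).
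2. A central limit theorem (CLT) holds under two conditions, (V) and (T) below (Theorem 2). They allow the importance ratio to have infinite variance for almost every $\varphi$.
3. For mixture weights, (V) and (T) are necessary. They remain necessary for any algorithm that selects $\theta$ among the auxiliary draws, even one that knows $p(Y|\varphi)$ (Theorem 3).
4. In the compact setting, $N$ iterations can be run with $O(N)$ likelihood evaluations (Proposition 1).

The closest earlier limit theorems concern interacting MCMC (Bercu, Del Moral and Doucet, 2009; Atchadé, 2010; Fort et al., 2014). From them we take the split of the error into a main-chain part and an auxiliary part, and the factor 2 in our variance already appears there. These works give sufficient conditions. The general theorem of Fort et al. (2014) assumes drift conditions and a negligible linearization remainder, which they verify for interacting tempering. Here the auxiliary process is itself adaptive, the importance ratios are unbounded, and the size of that remainder determines whether the CLT holds. For doubly intractable posteriors, a related strong law is due to Atchadé, Lartillot and Robert (2013).

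## 2 Main Result

Let $\Theta$ and $\Phi$ be standard Borel spaces, $p(d\theta)$ a $\sigma$-finite prior, and $\nu$ the posterior law of $\varphi$ given $Z$. The likelihood $p(Y|\theta,\varphi)$ is measurable with values in $(0,\infty)$, and $p(Y|\varphi)<\infty$ for all $\varphi$. Write

$$\ell_\varphi(\theta)=\frac{p(Y|\theta,\varphi)}{p(Y|\varphi)},\qquad \pi_\varphi(d\theta)=\ell_\varphi(\theta)p(d\theta),\qquad \bar\ell=\int\ell_\varphi\,\nu(d\varphi),$$

so that $P_{cut}(d\theta,d\varphi)=\pi_\varphi(d\theta)\nu(d\varphi)$.

### 2.1 The auxiliary chain

Fix a grid $\varphi_0^{(1)},\dots,\varphi_0^{(m)}$. Let $\ell_i,\pi_i$ correspond to $\varphi_0^{(i)}$, and let $\ell_{mix},\pi_{mix}$ be their averages over $i$.

The auxiliary chain $X_n=(\tilde\theta_n,I_n)$ takes values in $\mathsf X=\Theta\times\{1,\dots,m\}$ and has natural filtration $\mathcal G_n$. Step $n$ is a Metropolis–Hastings move with target proportional to $p(Y|\theta,\varphi_0^{(i)})p(d\theta)/\tilde w^{(i)}_{n-1}$. Its proposal $q$ is a fixed mixture of a move $q_1$ of $\theta$ and a move $q_2$ of the label. Starting from $\tilde w_0^{(i)}=1$, the weights are updated by

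$$\log\tilde w_n^{(i)}=\log\tilde w_{n-1}^{(i)}+\xi_n\big(\mathbb 1\{I_n=i\}-m^{-1}\big),\qquad \xi_n=\frac{n_0}{\max(n_0,n)}.$$

The constant $n_0>0$ is arbitrary and no truncation is used.

The update preserves $\sum_i\log\tilde w_n^{(i)}$. We can therefore write $\tilde w_n^{(i)}=c_0\,p(Y|\varphi_0^{(i)})\exp(u_n^{(i)})$ with $c_0$ fixed and $\sum_iu_n^{(i)}=0$. Throughout, $u$ and $v$ are vectors with zero sum and $|u|$ is the maximum norm. Put

$$\mu(d\theta,i)=m^{-1}\pi_i(d\theta),\qquad \mu_u(d\theta,i)=e^{-u^{(i)}}\mu(d\theta,i).$$

Let $M_u$ be the Metropolis–Hastings kernel with target proportional to $\mu_u$, and let $M=M_0$. Then $X_n$ has conditional law $M_{u_{n-1}}(X_{n-1},\cdot)$.

### 2.2 The main chain

The sequence $\varphi_n$ is a Metropolis–Hastings chain for $\nu$, independent of the auxiliary chain. Its kernel is $K=K_a+(1-a)\mathrm{Id}$, where $K_a$ describes accepted moves and $a(\varphi)=K_a(\varphi,\Phi)$. At a rejection, $\theta_n=\theta_{n-1}$. When $\varphi$ is accepted, the naive algorithm draws $\theta_n$ from

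$$P_n^*(\cdot|\varphi)\ \propto\ \sum_{j=1}^n b_j\,p(Y|\tilde\theta_j,\varphi)\,\delta_{\tilde\theta_j}.\tag{1}$$

We treat two choices of $b_j$. The *original weights* are those of Liu and Goudie. The *mixture weights* apply the balance heuristic of Veach and Guibas (1995). For $x=(\theta,i)$, define

$$\begin{aligned}
\text{original:}\quad &b_j=\frac{\tilde w_{j-1}^{(I_j)}}{p(Y|\tilde\theta_j,\varphi_0^{(I_j)})},& r_\varphi(x)&=\frac{\ell_\varphi(\theta)}{\ell_i(\theta)},& \omega_u(x)&=e^{u^{(i)}};\\
\text{mixture:}\quad &b_j=\Big(\sum_l\frac{p(Y|\tilde\theta_j,\varphi_0^{(l)})}{\tilde w_{j-1}^{(l)}}\Big)^{-1},& r_\varphi(x)&=\frac{\ell_\varphi(\theta)}{\ell_{mix}(\theta)},& \omega_u(x)&=\frac{\sum_l\ell_l(\theta)}{\sum_le^{-u^{(l)}}\ell_l(\theta)}.
\end{aligned}$$

Set $\omega_j=\omega_{u_{j-1}}(X_j)$ and

$$S_ng=\frac{\sum_{j\le n}\omega_jg(X_j)}{\sum_{j\le n}\omega_j}.$$

In both cases the integral of $h$ under (1) is $S_n(r_\varphi h)/S_nr_\varphi$.

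For the original weights, call every measurable function on $\mathsf X$ *admissible*. For the mixture weights, reserve the word for functions of $\theta$ alone. Then $\omega_u\equiv1$ when $u=0$, and for admissible $g$ and functions $h$ of $\theta$,

$$\mu_u(\omega_ug)=\mu(g),\qquad \mu(r_\varphi h)=\pi_\varphi(h),\qquad|\log\omega_u-\log\omega_v|\le|u-v|.\tag{2}$$

For finite $\kappa$, let $R(\theta,\cdot)$ be uniform on the rounding cell that contains $\theta$. SACut then draws $\theta_n$ from

$$Q_n(\varphi,\cdot)=\tfrac n{n+1}P_n^*(\cdot|\varphi)R+\tfrac1{n+1}\lambda_\kappa,$$

where $\lambda_\kappa$ is a fixed law. For $\kappa=\infty$ set $R=\mathrm{Id}$ and $Q_n=P_n^*$. In either case put $Q(\varphi,\cdot)=\pi_\varphi R$ and $P_{cut}^{(\kappa)}(d\theta,d\varphi)=Q(\varphi,d\theta)\nu(d\varphi)$. In particular $P_{cut}^{(\infty)}=P_{cut}$. The kernels $R,Q,Q_n$ act on the first argument of a function $f(\theta,\varphi)$. We write

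$$\hat P_Nf=\frac1N\sum_{n=1}^Nf(\theta_n,\varphi_n).$$

### 2.3 Assumptions

**Assumption 1.** (a) The kernel $M$ is geometrically ergodic from $\mu$-almost every point. (b) The mass of the $\mu$-singular part of the law of $X_n$ tends to zero. (c) $K$ is Harris recurrent and $a>0$ everywhere.

**Assumption 2.** $K$ is geometrically ergodic, and $\bar\ell(\tilde\theta_n)<\infty$ almost surely for each $n$.

Assumption 1(a) concerns only the auxiliary kernel at the exact weights. Assumption 1(b) and the second part of Assumption 2 exclude degenerate starting points. Both hold if $X_0$ has a $\mu$-density. They also hold from a fixed $\tilde\theta_0$ with $\bar\ell(\tilde\theta_0)<\infty$, provided that $q_1$ has a density and can be accepted there under each label.

Define

$$\bar r=\int r_\varphi\,\nu(d\varphi),\qquad \tau(t)=\int\mu\big(r_\varphi\mathbb 1\{r_\varphi>t\}\big)\,\nu(d\varphi),\qquad \beta(n)=\frac1n\int_0^n\tau(t)\,dt.$$

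The two conditions that govern the CLT are

$$\textbf{(V)}\quad\mu(\bar r^{\,2})<\infty,\qquad\qquad\textbf{(T)}\quad\lim_{t\to\infty}\sqrt t\,\tau(t)=0.$$

For mixture weights, (V) says that the $\theta$-marginal of $P_{cut}$ has finite $\chi^2$ divergence from $\pi_{mix}$, and $\tau(t)=P_{cut}\{\ell_\varphi(\theta)>t\,\ell_{mix}(\theta)\}$. For the original weights the same conditions are required with every $\pi_i$ in place of $\pi_{mix}$. Since $\ell_{mix}\ge\ell_i/m$, the mixture conditions are weaker. The two versions coincide if the ratios $\ell_i/\ell_l$ are bounded. A finite moment $\int\mu(r_\varphi^{3/2})\,d\nu$ implies (T).

### 2.4 Simplification of computation

Evaluating (1) directly takes up to $n$ likelihood evaluations at step $n$. Rejection with a learned bound avoids this, in the spirit of Caffo, Booth and Davison (2002).

Keep a number $\bar y>0$, with any initial value, and write $y_j=b_jp(Y|\tilde\theta_j,\varphi)$. Draw $j$ uniformly from $\{1,\dots,n\}$ and retain it with probability $\min(1,y_j/\bar y)$, repeating until an index is retained. If the first candidate had $y_j>\bar y$, double $\bar y$ for later iterations.

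**Proposition 1.** *Let Assumption 1 hold and let $p(Y|\theta,\varphi)/p(Y|\theta,\varphi')$ be bounded over $\theta,\varphi,\varphi'$. Almost surely, this implementation uses $O(N)$ likelihood evaluations in $N$ iterations. It can be coupled with the algorithm of Section 2.2 so that the two outputs differ at only finitely many iterations.*

## 3 Convergence Properties

We first describe the infeasible sampler that SACut imitates. We then state four lemmas, followed by the limit theorems and their converse. Proofs are in the appendices.

### 3.1 An infeasible partial Gibbs sampler

For $g\in L^2(\mu)$ with centred version $g_0$, write $\mathrm{var}(g,M)=\mu(g_0^2)+2\sum_{k\ge1}\mu(g_0M^kg_0)$, and define $\mathrm{var}(\cdot,K)$ likewise. Fix a bounded $f$ and let $F(\varphi)=Qf(\varphi)$.

Replacing $Q_n$ by $Q$ gives a Markov chain with invariant law $P_{cut}^{(\kappa)}$. Its asymptotic variance is

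$$\sigma_G^2=\mathrm{var}(F,K)+\int\frac{2-a}{a}\,\big(Qf^2-F^2\big)\,d\nu .$$

SACut has a second source of error, because all its draws share one auxiliary history. This error is described by

$$\psi(x)=\int r_\varphi(x)\{Rf(\theta,\varphi)-F(\varphi)\}\,\nu(d\varphi),\qquad\sigma_A^2=\mathrm{var}(\psi,M),$$

with $\psi=0$ where $\bar r=\infty$. The function $\psi$ is admissible and centred, and $|\psi|\le2\|f\|_\infty\bar r$. Thus (V) makes $\sigma_A^2$ finite.

### 3.2 Convergence of the Stochastic Approximation Cut Algorithm

Assumption 1 is in force in all the lemmas. Convergence of the SAMC weights is proved by Liang, Liu and Carroll (2007) with a projection step, and by Fort et al. (2015) for targets bounded away from zero. Neither covers our setting, so we include a proof.

**Lemma 1.** *There is $b>0$ such that $n^b|u_n|\to0$ almost surely.*

**Lemma 2 (Bounded densities).** *For any $\eta,\epsilon_0>0$ there are an integer $t$ and decreasing events $E_n\in\mathcal G_n$, $n\ge t$, whose intersection $E$ has probability at least $1-\eta$, such that*

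$$|u_n|\le\epsilon_0\ \text{ on }E_n,\qquad\mathbb P(E_n,\,X_n\in\cdot)\le3\mu .$$

**Lemma 3 (Auxiliary averages).** *There is $\epsilon_0>0$ such that, with $t,E$ as in Lemma 2, the following hold.*

*(a) For every admissible centred $g\in L^2(\mu)$, with $C$ independent of $g$ and $n$,*

$$\mathbb E\Big[\Big(\sum_{j=t+1}^n\omega_jg(X_j)\Big)^2;E\Big]\le Cn\,\mu(g^2).$$

*(b) For every real-valued $g\in L^1(\mu)$, both $S_ng$ and $n^{-1}\sum_{j\le n}g(X_j)$ tend to $\mu(g)$ almost surely.*

*(c) For $g$ as in (a), $N^{-1/2}\sum_{n\le N}S_ng\Rightarrow\mathrm N(0,2\,\mathrm{var}(g,M))$.*

**Lemma 4 (Linearization).** *Let $f$ be bounded and let $e_n=Q_nf-Qf$. Almost surely, $e_n(\varphi)\to0$ for $\nu$-almost every $\varphi$. Under Assumption 2,*

$$\sum_{n\le N}|\nu(e_n)-S_n\psi|=O_{\mathbb P}\Big(\sum_{n\le N}\beta(n)\Big).$$

The next two theorems hold for either choice of weights and every $\kappa\le\infty$.

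**Theorem 1 (SLLN).** *Let Assumption 1 hold. If $f$ is measurable and $|f(\theta,\varphi)|\le G(\varphi)$ for a finite function $G\in L^1(\nu)$, then $\hat P_Nf\to P_{cut}^{(\kappa)}f$ almost surely.*

**Theorem 2 (Rate and CLT).** *Let Assumptions 1 and 2 and condition (V) hold. For every bounded measurable $f$,*

$$\hat P_Nf-P_{cut}^{(\kappa)}f=\frac{\mathcal Z_N}{\sqrt N}+O_{\mathbb P}\Big(\frac1N\sum_{n\le N}\beta(n)\Big),\qquad\mathcal Z_N\Rightarrow\mathrm N(0,\sigma_G^2+2\sigma_A^2).$$

*If (T) also holds, then*

$$\sqrt N\big(\hat P_Nf-P_{cut}^{(\kappa)}f\big)\Rightarrow\mathrm N(0,\sigma_G^2+2\sigma_A^2).$$

The variance does not depend on $n_0$. Whenever $\sigma_A^2>0$, treating the output as if it came from the partial Gibbs sampler understates the Monte Carlo error.

**Corollary 1.** *Let Assumptions 1 and 2 hold, with $\Theta,\Phi$ compact and the likelihood continuous. Then the naive algorithm satisfies the strong law and the CLT, centred at $P_{cut}f$, for every bounded measurable $f$. Both remain true for the implementation of Section 2.4, which costs $O(N)$.*

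Indeed, the likelihood is then bounded above and away from zero. Hence $r_\varphi$ is uniformly bounded and Proposition 1 applies.

This is the setting of Liu and Goudie. Their proof takes the target to be bounded away from zero and shows that the $\varphi$-chain is uniformly ergodic. They quote the convergence of the auxiliary chain from Liang et al. (2016), and Assumption 1(a,b) takes the place of that step.

### 3.3 Necessity of the conditions

Call $(\theta_n,\varphi_n)$ a *pool sampler* if $\varphi_n$ is the chain of Section 2.2 and, almost surely, $\theta_n\in\{\tilde\theta_1,\dots,\tilde\theta_n\}$ for all large $n$. The selection rule is otherwise arbitrary. Call a sampler *asymptotically normal* if, for every bounded measurable $f$, $\sqrt N(\hat P_Nf-P_{cut}f)$ converges in law to a centred, possibly degenerate, normal variable.

In this subsection $r_\varphi$, $\bar r$ and $\tau$ refer to the mixture weights. The first step, similar to the lower bound of Chatterjee and Diaconis (2018) for importance sampling, is that a pool of size $N$ misses regions where the ratio is much larger than $N$.

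**Lemma 5 (Missed mass).** *Let Assumptions 1 and 2 hold. Fix $J\ge1$ and let $A_N=\{(\theta,\varphi):r_\varphi(\theta)>JN\}$, so that $P_{cut}(A_N)=\tau(JN)$. For any pool sampler, along any sequence on which $N\tau(JN)\to\infty$,*

$$\limsup\ \mathbb P\big(\hat P_N(A_N)>\tau(JN)/2\big)\le12/J .$$

**Theorem 3 (Characterization).** *Let Assumptions 1 and 2 hold and let the prior be non-atomic. The following are equivalent.*

1. *Conditions (V) and (T) hold for the mixture weights.*
2. *The naive algorithm with mixture weights is asymptotically normal.*
3. *Some pool sampler is asymptotically normal.*

**Corollary 2 (Exact rate).** *Let Assumptions 1 and 2 and condition (V) hold, and let $\tau(t)\asymp t^{-\alpha}$ with $0<\alpha\le1/2$. The naive algorithm with mixture weights has error $O_{\mathbb P}(N^{-\alpha})$ for every bounded $f$. If $\varepsilon_N=o(N^{-\alpha})$, no pool sampler has error $O_{\mathbb P}(\varepsilon_N)$ for every bounded $f$.*

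## 4 Illustrative Examples

The following examples show that neither condition implies the other. In both, the proposals are taken to satisfy Assumptions 1 and 2.

### 4.1 Strong dependence between $\theta$ and $\varphi$

Let $\pi_\varphi=\mathrm N(\varphi,1)$ and $\nu=\mathrm N(0,s^2)$. The cut marginal of $\theta$ is $\mathrm N(0,1+s^2)$. For either choice of weights, the integrand in (V) has the form

$$\exp\{\theta^2/2-\theta^2/(1+s^2)+O(1+|\theta|)\}.$$

Thus (V) holds if $s<1$ and fails if $s>1$. Also

$$\int\ell_\varphi^{3/2}\ell_i^{-1/2}\,dp=\exp\{3(\varphi-\varphi_0^{(i)})^2/8\},$$

so (T) holds if $s^2<4/3$. The naive algorithm is therefore consistent for all $s$ and asymptotically normal for $s<1$. For $s>1$, no pool sampler is asymptotically normal, whichever finite grid is used.

There is a simple remedy. The proofs of Theorems 1–3 use only that the $\ell_i$ are positive densities, so a defensive component (Hesterberg, 1995) may be added to the grid. With a Laplace component and mixture weights, $r_\varphi(\theta)\le Ce^{|\theta|}$, and both conditions hold for every $s$.

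### 4.2 A sharply peaked likelihood

Let $\Theta=\Phi=\mathbb R/\mathbb Z$, with uniform prior and uniform $\nu$. Take $p(Y|\theta,\varphi)=\mathrm{dist}(\theta,\varphi)^{-c}$ off the diagonal and $1$ on it, where $0<c<1$. A suitable $q_1$ is the independence proposal $\pi_{mix}$.

Here $\bar\ell=1$ and each $\ell_i$ is bounded below, so (V) holds. Integrating the peak gives $\tau(t)\asymp t^{-(1-c)/c}$. For mixture weights there are three regimes.

- If $c<2/3$, the CLT holds.
- If $c=2/3$, the error is $O_{\mathbb P}(N^{-1/2})$, but the CLT fails for some bounded $f$.
- If $c>2/3$, the exact rate is $N^{-(1-c)/c}$.

For $1/2\le c<2/3$, the CLT holds even though the $\chi^2$ divergence between any two distinct conditionals is infinite.

## 5 Conclusion

SACut does not need rounding in order to converge, and without rounding its limit is exact. With mixture weights, it is asymptotically normal whenever any selection from the same auxiliary draws is, and conditions (V) and (T) say when this happens.

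Several questions remain. Our CLT covers bounded functions and gives no finite-sample constants. For the original weights with unbounded ratios $\ell_i/\ell_l$, we have sufficient conditions and necessary conditions that need not coincide. The linear cost bound requires bounded likelihood ratios.

# Appendices

## A Preliminaries

The constant $C$ may change from line to line. An unmarked norm is that of $L^2(\mu)$, and $\Pi(x,\cdot)=\mu$. We use the following standard results.

**(R1)** A reversible, geometrically ergodic kernel has norm less than one on the centred functions in $L^2$ (Roberts and Rosenthal, 1997). We write $1-\gamma$ for this norm in the case of $M$, and $1-\gamma'$ in the case of $K$.

**(R2)** A positive Harris chain satisfies the strong law for every integrable function from any start. If it is aperiodic, its law also converges in total variation (Meyn and Tweedie, 2009, Chapters 13 and 17).

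**(R3)** Consider a square-integrable martingale difference array for a fixed filtration. Suppose that it satisfies the Lindeberg condition and that its summed conditional variances converge in probability to a finite variable $W$. Then the characteristic functions of its sums converge to $\mathbb Ee^{-s^2W/2}$ (Hall and Heyde, 1980, Corollary 3.1).

### A.1 Comparison of kernels

Let $\varrho$ be the Hastings ratio for $\mu$, and let $i(x)$ be the label of $x$. The kernel $M_u$ accepts a move from $x$ to $y$ with probability $\min\{1,\varrho(x,y)\exp(u^{(i(x))}-u^{(i(y))})\}$. If $|u-v|\le\epsilon\le1/4$, this differs from its value at $v$ by a factor between $e^{-2\epsilon}$ and $e^{2\epsilon}\le1+3\epsilon$. The rejection probabilities therefore differ by at most $3\epsilon$. As kernels,

$$|M_u-M_v|\le3\epsilon(M_v+\mathrm{Id}),\qquad M_u\le M_{v,\epsilon}:=M_v+3\epsilon(M_v+\mathrm{Id}).\tag{3}$$

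### A.2 Poisson equations with a common envelope

Put $\mathsf B=M+\mathrm{Id}$.

**Lemma 6.** *There are $\epsilon_0\in(0,1/8]$ and $C$ with the following property. For each admissible centred $g\in L^2(\mu)$ there are functions $H$ and $h_u$, $|u|\le\epsilon_0$, such that*

$$\|H\|\le C\|g\|,\qquad|h_u|\le H,\qquad|h_u-h_v|\le|u-v|H,$$

*and $h_u-M_uh_u=\omega_ug$ wherever $\mathsf BH<\infty$.*

*Proof.* The kernel $N_k=(\Pi-M^k)^+$ has a $\mu$-density with values in $[0,1]$. Its squared Hilbert–Schmidt norm is therefore at most $\int\|M^k(x,\cdot)-\mu\|_{TV}\,\mu(dx)$, which tends to zero. Since $|M^k-\Pi|=(M^k-\Pi)+2N_k$, (R1) shows that the positive kernel $|M^k-\Pi|$ has operator norm tending to zero. Moreover $|M^{k+l}-\Pi|\le|M^k-\Pi|\,|M^l-\Pi|$, so these norms decay geometrically. Hence $\mathsf A=\sum_{k\ge0}|M^k-\Pi|$ is bounded on $L^2(\mu)$.

Choose $\epsilon_0\le1/8$ with $12\epsilon_0\|\mathsf A\|\le1$. Let $\Gamma=\sum_{k\ge0}(M^k-\Pi)$ and $\Delta_u=M_u-M$. By (3), $|\Delta_u|\le3\epsilon_0\mathsf B$ and $|\Delta_u-\Delta_v|\le6|u-v|\mathsf B$. Define

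$$h_u=\sum_{k\ge0}\Gamma(\Delta_u\Gamma)^k(\omega_ug),\qquad H=C_1\sum_{k\ge0}(k+1)\,\mathsf A(3\epsilon_0\mathsf B\mathsf A)^k|g|,$$

with $h_u=0$ where $H=\infty$. Since $\|3\epsilon_0\mathsf{BA}\|\le1/2$, we have $\|H\|\le C\|g\|$. For large $C_1$, both pointwise bounds follow term by term, using (2) and changing one factor at a time from $u$ to $v$.

Where $\mathsf BH<\infty$, the series and their integrals under $M_u$ converge absolutely. There $h_u=\Gamma y$, with $y=\omega_ug+\Delta_uh_u$. Since $(\mathrm{Id}-M)\Gamma y=y-\mu(y)$, we obtain $h_u-M_uh_u=\omega_ug-\mu(y)$. Integrating against the invariant measure $\mu_u$ and using (2) gives $\mu(y)=0$. ∎

For $|u|,|v|\le\epsilon_0$ it follows that

$$M_u\le2\mathsf B,\qquad|M_uh_u|\le2\mathsf BH,\qquad|M_uh_u-M_vh_v|\le8|u-v|\,\mathsf BH.\tag{4}$$

## B Proofs of the Main Text

### B.1 Proof of Lemma 1

Assume $m\ge2$, since otherwise $u_n=0$. Fix $\eta>0$. By Assumption 1(b), for any large $t_0$ there is an event $\Omega_0\in\mathcal G_{t_0}$ of probability at least $1-\eta$ on which $X_{t_0}$ has a bounded $\mu$-density. For $n\ge t_0$, let $D_n$ be the least constant with $\mathbb P(\Omega_0,X_n\in\cdot)\le D_n\mu$.

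On every path, $|u_n|\le C\log n$ and $|u_{n+k}-u_n|\le n_0k/n$. Thus $u_n$ lies within $1/n$ of a point $v$ in a deterministic net of at most $n^C$ points, each with $|v|\le C\log n$. Let $1\le k\le n^{7/8}$ and $\epsilon=(n_0+1)k/n$, with $t_0$ so large that $\epsilon\le1/4$. By (3) and successive conditioning,

$$\mathbb P\big(\Omega_0,\ |u_n-v|\le1/n,\ (X_n,\dots,X_{n+k})\in\cdot\big)\le D_n\,\mu\otimes M_{v,\epsilon}\otimes\dots\otimes M_{v,\epsilon}.\tag{5}$$

*Step 1: a crude density bound.* We have $\mu_vM_{v,\epsilon}=(1+6\epsilon)\mu_v$ and $n^{-C}\mu\le\mu_v\le n^C\mu$. For $k\le\sqrt n$ the product $k\epsilon$ is bounded, so summing (5) over the net gives $D_{n+k}\le n^CD_n$. Time $n$ is reached in $O(\sqrt n)$ such blocks. Hence

$$D_n\le\exp(C\sqrt n\log n).$$

*Step 2: label frequencies.* We use the tilted-operator method (compare Lezaud, 1998), with constants that are uniform in $v$. Let $s_i=s_i(v)=e^{v^{(i)}}/\sum_le^{v^{(l)}}$ and $\tilde\mu_v(dx)=\mu(dx)/s_{i(x)}$. This measure is a multiple of $\mu_v$, dominates $\mu$, and has mass at most $n^C$. Write $\langle\cdot,\cdot\rangle_v$ for its inner product. Since $s_i\le1$,

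$$\mathcal E_v(h):=\langle h,h-M_vh\rangle_v=\frac12\iint(h(x)-h(y))^2\min\Big\{\frac1{s_{i(x)}},\frac{\varrho(x,y)}{s_{i(y)}}\Big\}\mu(dx)q(x,dy)$$

is at least the Dirichlet form of $M$ under $\mu$. Hence $\mathcal E_v(h)\ge\gamma\,\mathrm{Var}_\mu(h)$.

Fix labels $i,l$, with indicators $\mathbb 1_i,\mathbb 1_l$, and put $g=s_i\mathbb 1_i-s_l\mathbb 1_l$. Since $\mu(\mathbb 1_i-\mathbb 1_l)=0$, the Cauchy–Schwarz inequality gives

$$\int gh^2d\tilde\mu_v=\mu\big[(\mathbb 1_i-\mathbb 1_l)(h-\mu h)(h+\mu h)\big]\le2\|h\|_v\sqrt{\mathcal E_v(h)/\gamma}.$$

For $0<z\le1$ it follows that $z\int gh^2d\tilde\mu_v\le\mathcal E_v(h)+z^2\|h\|_v^2/\gamma$. Therefore

$$\langle h,M_vh\rangle_v\le\int h^2(1+z^2/\gamma-zg)\,d\tilde\mu_v\le e^{z^2/\gamma}\int h^2e^{-zg}d\tilde\mu_v .$$

The operator $e^{zg/2}M_ve^{zg/2}$ is self-adjoint and preserves positivity, so its norm is the supremum of its quadratic form on the unit sphere. This is at most $e^{z^2/\gamma}$. Since $|g|\le1$, the norm of $e^{zg/2}M_{v,\epsilon}e^{zg/2}$ is at most $\exp(z^2/\gamma+17\epsilon)$.

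Take $k=\lfloor n^{7/8}\rfloor$, $\delta=n^{-1/32}$ and $z=\gamma\delta/2$. By (5) and Markov's inequality,

$$\mathbb P\Big(\Omega_0,\ |u_n-v|\le\tfrac1n,\ \sum_{j=1}^kg(X_{n+j})>k\delta\Big)\le n^CD_n\exp(17k\epsilon-\gamma k\delta^2/4).$$

Here $k\epsilon=O(n^{3/4})$ and $k\delta^2\sim n^{13/16}$, so the bound is summable over $v,i,l$ and $n$. Let $p_i$ be the frequency of label $i$ at times $n+1,\dots,n+k$. By the Borel–Cantelli lemma, and since $\eta$ is arbitrary, almost surely for all large $n$,

$$|s_i(u_n)p_i-s_l(u_n)p_l|\le2\delta\quad\text{for all }i,l.\tag{6}$$

*Step 3: a Lyapunov function.* The function $V(u)=\log(m^{-1}\sum_ie^{u^{(i)}})\ge0$ has gradient $s(u)$ and a bounded Hessian. The arithmetic–geometric mean inequality gives $\sum_l1/s_l\ge m^2e^V$. If $y=\max_is_ip_i$, then (6) gives $1=\sum_lp_l\ge(y-2\delta)\sum_l1/s_l$. Hence $\sum_is_ip_i\le e^{-V}/m+2m\delta$.

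Also $u_{n+k}^{(i)}-u_n^{(i)}=(n_0k/n)(p_i-1/m)+O(k^2/n^2)$. Put $c=n_0/(2m)$. Taylor's theorem and $1-e^{-V}\ge\min(V,1)/2$ give

$$V(u_{n+k})\le V(u_n)-c\,\frac kn\min\{V(u_n),1\}+C\,\frac kn\,n^{-1/32}.$$

Follow the times obtained by iterating $n\mapsto n+k$. The ratios $k/n$ tend to zero and have infinite sum, so $V$ eventually enters $[0,1]$ and remains there. From then on, for $0<d<\min(c/2,1/32)$,

$$(n+k)^dV(u_{n+k})\le\Big(1-\frac{ck}{2n}\Big)n^dV(u_n)+C\frac kn .$$

Thus $V(u_n)=O(n^{-d})$ along these times. On the zero-sum hyperplane, $V$ is strictly convex with a nondegenerate minimum at $0$, so $|u|^2\le CV(u)$ on the compact set $\{V\le1\}$. Between consecutive times $u$ moves by $O(n^{-1/8})$. The lemma follows with $b=d/4$. ∎

### B.2 Proof of Lemma 2

Take $\Omega_0$ as above, with $\eta/3$ in place of $\eta$. By Lemma 1, we can choose $t_1\ge t_0$ with $t_1^{-b}\le\min(\epsilon_0,\gamma/12)$ such that the events

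$$E_n'=\Omega_0\cap\{|u_j|\le j^{-b}\text{ for }t_1\le j\le n\}$$

all have probability at least $1-2\eta/3$. Let $\rho_n\le D_n$ be the $\mu$-density of $\mathbb P(E'_n,X_n\in\cdot)$. By (3) and reversibility,

$$\rho_{n+k}\le M_{0,\epsilon}^k\,\rho_n,\qquad\epsilon=n^{-b}.\tag{7}$$

The operator $M_{0,\epsilon}$ multiplies constants by $1+6\epsilon$. It preserves centred functions and has norm at most $1-\gamma/2$ on them. Since $\mu(\rho_n)\le1$, we get $\|\rho_{n+1}\|\le2+(1-\gamma/2)\|\rho_n\|$. Hence $\sup_n\|\rho_n\|<\infty$.

Now apply (7) from time $n-k$, with $k=\lceil\log^2n\rceil$. For large $n$ this gives $\rho_n\le2+\chi_n$, where $\|\chi_n\|\le C(1-\gamma/2)^k$. Where $\rho_n>3$, we have $\chi_n>1$ and so $\rho_n\le3\chi_n^2$. Thus

$$\mathbb P(E'_n,\ \rho_n(X_n)>3)\le3\|\chi_n\|^2,$$

which is summable. Choose $t\ge t_1$ so that the sum over $n\ge t$ is below $\eta/3$. Then set $E_n=E'_n\cap\{\rho_j(X_j)\le3\text{ for }t\le j\le n\}$. ∎

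### B.3 Proof of Lemma 3

Take $\epsilon_0$ from Lemma 6.

*(a)* We use the usual martingale decomposition for adaptive chains (Andrieu and Moulines, 2006). For $j>t$ let

$$d_j=h_{u_{j-1}}(X_j)-M_{u_{j-1}}h_{u_{j-1}}(X_{j-1})\quad\text{on }E_{j-1},$$

and let $d_j=0$ in all other cases. These are martingale differences. By (4) and Lemma 2, $\mathbb Ed_j^2\le12\|H\|^2$. Almost surely on $E$,

$$\sum_{j=t+1}^n\omega_jg(X_j)=\sum_{j=t+1}^nd_j+\mathcal R_n,$$

where

$$\mathcal R_n=M_{u_t}h_{u_t}(X_t)-M_{u_n}h_{u_n}(X_n)+\sum_{j=t+1}^n\big(M_{u_j}h_{u_j}-M_{u_{j-1}}h_{u_{j-1}}\big)(X_j).$$

Since $|u_j-u_{j-1}|\le\xi_j$, the same bounds give $\mathbb E[\mathcal R_n^2;E]^{1/2}\le C\|g\|\log n$. This proves (a).

*(b)* We follow Etemadi (1981), using the original weights so that every function is admissible. Take $g\ge0$ and $c>1$, and set $n_l=\lfloor c^l\rfloor$ and $g_l=\min(g,n_l)$. Integrability of $g$ implies

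$$\sum_l\mu(g_l^2)/n_l<\infty,\qquad\sum_ln_l\,\mu(g>n_l)<\infty .$$

By the first bound and (a), $n_l^{-1}\sum_{t<j\le n_l}\omega_j(g_l(X_j)-\mu g_l)\to0$ almost surely on $E$. By the second and Lemma 2, almost surely on $E$ and for large $l$, $g(X_j)=g_l(X_j)$ for all $t<j\le n_l$.

Lemma 1 gives $\omega_j\to1$, so $n^{-1}\sum_{j\le n}\omega_jg(X_j)\to\mu(g)$ along $n_l$. Monotonicity of the sums, followed by $c\downarrow1$ and $\eta\downarrow0$, gives almost sure convergence along all $n$. The terms are nonnegative, so the weights may be replaced by any others that tend to one. A general $g$ is split into its positive and negative parts.

*(c)* Put $c_{N,j}=\sum_{n=j}^N1/n$. On $E$,

$$\sum_{n\le N}S_ng=\sum_{j\le N}c_{N,j}d_j+o_{\mathbb P}(\sqrt N).$$

Indeed, the terms $j\le t$ contribute $O(\log N)$, and the remainders $\mathcal R_n$ contribute $O_{\mathbb P}(\log^2N)$. Replacing $\sum_{j\le n}\omega_j$ by $n$ costs $o_{\mathbb P}(\sqrt N)$, because their ratio tends to one and $\sum_{n\le N}n^{-1}|\sum_{j\le n}d_j|=O_{\mathbb P}(\sqrt N)$.

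Let $\mathsf v_u=M_uh_u^2-(M_uh_u)^2$. Then $|\mathsf v_u-\mathsf v_0|\le C|u|\,\mathsf B(H^2)$ and $\mu(\mathsf v_0)=\mathrm{var}(g,M)=:\sigma^2$. By (b) and Lemma 1,

$$n^{-1}\sum_{j\le n}\mathbb E(d_j^2|\mathcal G_{j-1})\to\sigma^2\mathbb 1_E\quad\text{almost surely}.$$

The $c_{N,j}$ decrease in $j$, are at most $1+\log N$, and satisfy $\sum_jc_{N,j}^2=2N-c_{N,1}$. Summation by parts therefore gives $N^{-1}\sum_jc_{N,j}^2\mathbb E(d_j^2|\mathcal G_{j-1})\to2\sigma^2\mathbb 1_E$.

On $E_{j-1}$ we have $|d_j|\le H(X_j)+2\mathsf BH(X_{j-1})$, and the laws of $X_{j-1}$ and $X_j$ restricted to this event are at most $12\mu$. The $d_j^2$ are thus uniformly integrable, which gives the Lindeberg condition. By (R3), the characteristic function of $N^{-1/2}\sum_{n\le N}S_ng$ is asymptotically within $3\eta$ of $e^{-s^2\sigma^2}$. Let $\eta\downarrow0$. ∎

### B.4 Proof of Lemma 4

Assume $|f|\le1$. Set $k_\varphi=r_\varphi\{Rf(\cdot,\varphi)-F(\varphi)\}$, $x_n=S_nk_\varphi$ and $z_n=S_nr_\varphi$. Then $|x_n/z_n|\le2$ and $e_n=x_n/z_n+O(1/n)$, uniformly in $\varphi$. For each $\varphi$, Lemma 3(b) and (2) give $x_n\to0$ and $z_n\to1$ almost surely. Fubini's theorem proves the first claim.

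Let $\Psi(y)=\min(y,y^2)$. The identity $x/z-x=(x/z)(1-z)$ gives $|x_n/z_n|\le\min(2,|x_n|+2|z_n-1|)$. Using the identity again,

$$|x_n/z_n-x_n|\le2\Psi(|x_n|+|z_n-1|).\tag{8}$$

Since $\Psi(y+y')\le4\Psi(y)+4\Psi(y')$, it suffices to bound $\Psi(|S_ng|)$ for $g=k_\varphi$ and $g=r_\varphi-1$. Both are admissible and centred, with $|g|\le2r_\varphi+1$.

Write $g=g'+g''$, where $g'$ and $g''$ are the centred versions of $g\mathbb 1\{r_\varphi\le n\}$ and $g\mathbb 1\{r_\varphi>n\}$. On $E$ the weights $\omega_j$ lie between positive constants. So for $n>t$,

$$|S_ng|\le\frac Cn\sum_{j\le t}(r_\varphi(X_j)+1)+\frac Cn\Big|\sum_{j=t+1}^n\omega_jg'(X_j)\Big|+\frac Cn\sum_{j=t+1}^n|g''(X_j)|.$$

Use $\Psi(y)\le y^2$ for the middle term and $\Psi(y)\le y$ for the others. By Assumption 2, the $\nu$-integral of the first term is $O(1/n)$ almost surely. By Lemmas 2 and 3(a), the other two contributions have expectation on $E$ at most

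$$C\big\{n^{-1}+n^{-1}\mu(r_\varphi^2;r_\varphi\le n)+\mu(r_\varphi;r_\varphi>n)\big\}=C\big\{n^{-1}+\mu\big(r_\varphi\min(1,r_\varphi/n)\big)\big\}.$$

The $\nu$-integral of this is $C\{n^{-1}+\beta(n)\}$. Finally, $n\beta(n)\ge\beta(1)>0$ and $\int x_n\,d\nu=S_n\psi$. Integrating (8) and summing over $n$ proves the bound on $E$, whose probability is arbitrarily close to one. ∎

### B.5 Proof of Theorem 1

Condition on the auxiliary path. Then $\zeta_n=(\theta_n,\varphi_n)$ is an inhomogeneous Markov chain with kernels

$$\mathbf T_nh=K_aQ_nh+(1-a)h,$$

and the law of the $\varphi$-chain is unchanged.

Fix a rational $\delta>0$. Put $z=(f-F)\mathbb 1\{a\ge\delta,\,G\le1/\delta\}$ and $h=z/a$. Then $h$ is bounded, $Qh=0$, and

$$z(\zeta_{n-1})=[h(\zeta_{n-1})-h(\zeta_n)]+[h(\zeta_n)-\mathbf T_nh(\zeta_{n-1})]+K_aQ_nh(\varphi_{n-1}).$$

The first bracket telescopes and the second is a bounded martingale difference, so their averages tend to zero almost surely.

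By Lemma 4, for almost every auxiliary path, $Q_nh\to0$ boundedly and $\nu$-almost everywhere. Since $\nu K_a=a\nu$, the same holds for $K_aQ_nh$. By (R2), for every $l$,

$$\limsup_N\frac1N\sum_{n\le N}|K_aQ_nh(\varphi_{n-1})|\le\nu\Big(\sup_{n\ge l}|K_aQ_nh|\Big).$$

The right side vanishes as $l\to\infty$, so $\hat P_Nz\to0$.

Also by (R2), $\hat P_NF\to\nu(F)=P_{cut}^{(\kappa)}f$ and

$$\limsup_N\hat P_N|f-F-z|\le2\nu(G;\ a<\delta\text{ or }G>1/\delta).$$

Let $\delta\downarrow0$. ∎

### B.6 Proof of Theorem 2

Write

$$\sum_{n\le N}\{f(\zeta_n)-\nu F\}=\underbrace{\sum_{n\le N}\{f(\zeta_n)-\nu F-\nu e_n\}}_{\Sigma_N}+\sum_{n\le N}S_n\psi+\sum_{n\le N}\{\nu e_n-S_n\psi\}.\tag{9}$$

We first show that $\Sigma_N/\sqrt N\Rightarrow\mathrm N(0,\sigma_G^2)$ conditionally on almost every auxiliary path.

*Reductions.* We may assume $\varphi_0\sim\nu$. Indeed, by (R2) the given $\varphi$-chain can be coupled to agree with a stationary one at a fixed late time, with probability close to one. If the two main chains then share their random numbers, they coincide from the next acceptance onward.

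Next choose $0<a_0<\gamma'/2$ so that $B=\{a<a_0\}$ has $\nu(B)\le1/2$. Applying the spectral gap to $\mathbb 1_B$ gives

$$\gamma'\nu(B)/2\le\int_BK(\varphi,B^c)\,d\nu\le a_0\nu(B).$$

Thus $\nu(B)=0$.

*Martingale decomposition.* Let $h=(f-F)\mathbb 1_{B^c}/a$, which is bounded. Let $\hat F=\sum_{k\ge0}K^k(F-\nu F)\in L^2(\nu)$, and put $\hat f=\hat F+h$ and $\tilde e_n=K_aQ_nh$. For all $\theta$ and $\nu$-almost every $\varphi$,

$$f-\nu F=\hat f-\mathbf T_n\hat f+\tilde e_n .$$

Since $Q_nh=e_n/a$ almost everywhere and $\nu K_a=a\nu$, we have $\nu\tilde e_n=\nu e_n$. With $d'_n=\hat f(\zeta_n)-\mathbf T_n\hat f(\zeta_{n-1})$, it follows that

$$\Sigma_N=\sum_{n\le N}d'_n+\sum_{n\le N}\{\tilde e_n(\varphi_{n-1})-\nu\tilde e_n\}+O_{\mathbb P}(1).$$

The second sum has variance at most $(2/\gamma')\sum_{n\le N}\nu(\tilde e_n^2)$. This is $o(N)$ by Lemma 4 and dominated convergence.

*Conditional variances.* Let $\mathbf U$ be $\mathbf T_n$ with $Q$ in place of $Q_n$, and let $\mathsf w=\mathbf U\hat f^2-(\mathbf U\hat f)^2$. We have

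$$(\mathbf T_n-\mathbf U)\hat f^2=K_a\{2\hat F\,Q_nh+(Q_n-Q)h^2\},\qquad|(\mathbf T_n\hat f)^2-(\mathbf U\hat f)^2|\le|\tilde e_n|(C+2|K\hat F|).$$

Both right sides depend only on $\varphi$ and tend to zero in $L^1(\nu)$, by Lemma 4 applied to $h$ and $h^2$. Also $0\le\mathsf w\le2K\hat F^2+C$, so Theorem 1 applies to $\mathsf w$. The average conditional variance of the $d_n'$ therefore converges in probability to $P_{cut}^{(\kappa)}\mathsf w$. Using $Qh=0$ and $\mathbf U\hat f=K\hat F+(1-a)h$,

$$P_{cut}^{(\kappa)}\mathsf w=\nu(\hat F^2)-\nu\big((K\hat F)^2\big)+\nu\big((2a-a^2)Qh^2\big)=\sigma_G^2 .$$

The bound $|d'_n|\le|\hat F(\varphi_n)-K\hat F(\varphi_{n-1})|+C$ and stationarity give the Lindeberg condition. Now (R3) proves the claim about $\Sigma_N$.

*Conclusion.* The second sum in (9) is a function of the auxiliary path. By Lemma 3(c), it converges in law to $\mathrm N(0,2\sigma_A^2)$ after division by $\sqrt N$. Conditioning the joint characteristic function on that path shows that the two limits are independent. Let $\sqrt N\mathcal Z_N$ be the total of the first two sums in (9). Lemma 4 bounds the third.

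Under (T), $\beta(n)=o(n^{-1/2})$, so the third sum is $o_{\mathbb P}(\sqrt N)$. ∎

### B.7 Proof of Lemma 5

Take $t,E$ from Lemma 2, and choose $t'$ so that the law of $\varphi_{t'}$ is within $\eta$ of $\nu$ in total variation. For a pool sampler, almost surely,

$$N\hat P_N(A_N)\le O(1)+\sum_{n=t'}^N\sum_{j=1}^N\mathbb 1_{A_N}(\tilde\theta_j,\varphi_n).$$

The double sum depends only on the auxiliary path and on $(\varphi_n)_{n\ge t'}$, which are independent. At a cost of $\eta$ in probability, we may take the latter to be stationary.

Given the auxiliary path, the terms with $j\le t$ have total mean at most $\sum_{j\le t}\bar r(\tilde\theta_j)/J$. They are therefore $O_{\mathbb P}(1)$. The remaining terms have expectation on $E$ at most

$$3N^2(\pi_{mix}\otimes\nu)(A_N)\le3N\tau(JN)/J .$$

By Markov's inequality, they exceed $N\tau(JN)/4$ on $E$ with probability at most $12/J$. Since $N\tau(JN)\to\infty$, the limit superior in the lemma is at most $12/J+2\eta$. Let $\eta\downarrow0$. ∎

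### B.8 Proof of Theorem 3

Theorem 2 gives $1\Rightarrow2$. The naive algorithm is a pool sampler, so $2\Rightarrow3$. It remains to prove $3\Rightarrow1$.

*Uniformity in $f$.* Suppose that a sampler has error $O_{\mathbb P}(\varepsilon_N)$ for each bounded $f$. The maps $f\mapsto(\hat P_Nf-P_{cut}f)/\varepsilon_N$ are continuous and linear from the Banach space of bounded measurable functions into the space of random variables with convergence in probability. They are pointwise bounded, so the Banach–Steinhaus theorem (Rudin, 1991, Theorem 2.6) makes them equicontinuous. Thus, for each $\eta>0$, there is $L$ with

$$\mathbb P\big(|\hat P_Nf-P_{cut}f|>L\varepsilon_N\big)\le\eta\quad\text{for all }N\text{ and all }|f|\le1.\tag{10}$$

Assume statement 3, so that (10) holds with $\varepsilon_N=N^{-1/2}$. Write $\Lambda_N=\sqrt N(\hat P_N-P_{cut})$.

*Necessity of (V).* Take $L$ for $\eta=1/32$. Since the prior is non-atomic, $\Theta$ has a partition $C_1,\dots,C_N$ into sets of cut probability $1/N$. Let $x_l=\Lambda_N(C_l\times\Phi)$.

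Apply (10) to $f=\sum_l\varsigma_l\mathbb 1_{C_l}$, where the $\varsigma_l$ are independent fair signs, independent of the run. By the Paley–Zygmund inequality, $|\sum_l\varsigma_lx_l|\ge\frac12(\sum_lx_l^2)^{1/2}$ with conditional probability at least $3/16$. Hence $\mathbb P(\sum_lx_l^2>4L^2)\le1/6$.

Let $\hat p_N(\theta)$ be the relative frequency of $\theta$ among $\theta_1,\dots,\theta_N$. With probability at least $5/6$,

$$\sum_\theta\hat p_N(\theta)^2\le\sum_l\hat P_N(C_l\times\Phi)^2\le(2L+1)^2/N.$$

On this event, for any bounded $g\ge0$ on $\Theta$, the pool property and the Cauchy–Schwarz inequality give

$$\hat P_Ng\le(2L+1)\Big(\frac1N\sum_{j\le N}g(\tilde\theta_j)^2\Big)^{1/2}+O(1/N).$$

Both sides converge in probability to constants, by statement 3 and Lemma 3(b). Therefore $\pi_{mix}(\bar rg)\le(2L+1)\,\pi_{mix}(g^2)^{1/2}$. Taking $g=\min(\bar r,k)$ and letting $k\to\infty$ proves (V).

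*Necessity of (T).* Suppose that $\limsup\sqrt t\,\tau(t)>c$ for some $c\in(0,1)$. Take $L$ for $\eta=1/4$, and choose $J\ge52$ so large that

$$3\delta:=\frac{c}{4\sqrt J\,\{1+(L+1)^2\}}-\frac{13\pi}J>0 .$$

Since $\tau$ is nonincreasing, $\tau(JN)\ge c/\sqrt{JN}$ for infinitely many $N$. For all large such $N$, Lemma 5 gives

$$\mathbb P\big(\Lambda_N(A_N)\le-c/(2\sqrt J)\big)\ge1-13/J.\tag{11}$$

Define $\Xi_N(B)=\mathbb E\arctan\Lambda_N(B)$. For any measurable $B$,

$$\Lambda_N(B\cup A_N)=\Lambda_N(B\setminus A_N)+\Lambda_N(A_N).$$

With probability at least $1/2$, the event in (11) occurs together with $|\Lambda_N(B\setminus A_N)|\le L$. In that case, adding $A_N$ lowers the arctangent by at least $c/[2\sqrt J\{1+(L+1)^2\}]$. It can raise the arctangent only outside the event in (11), and then by at most $\pi$. Hence, for infinitely many $N$,

$$\Xi_N(B\setminus A_N)-\Xi_N(B\cup A_N)\ge3\delta\quad\text{for every }B.\tag{12}$$

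We contradict (12) by the category argument behind the Vitali–Hahn–Saks theorem. Let $\lambda$ be a probability measure that dominates $P_{cut}$ and the laws of all $(\theta_n,\varphi_n)$. Measurable sets, modulo null sets, form a complete metric space under $\lambda(B\triangle B')$, and each $\Xi_N$ is continuous on this space.

The limits in statement 3 are symmetric, so $\Xi_N(B)\to0$ for every $B$. The closed sets $\{B:\sup_{N\ge k}|\Xi_N(B)|\le\delta\}$, $k\ge1$, therefore cover the space. By Baire's theorem, one of them contains a ball, with centre $B_0$ say. Since $A_N\downarrow\emptyset$, both $B_0\setminus A_N$ and $B_0\cup A_N$ lie in this ball for large $N$. The left side of (12) with $B=B_0$ is then at most $2\delta$, a contradiction. ∎

### B.9 Proof of Corollary 2

Here $\beta(n)=O(n^{-\alpha})$, so Theorem 2 gives the upper bound. For the lower bound, take $J=48$ in Lemma 5. With probability at least $3/4-o(1)$, the error for $f=\mathbb 1_{A_N}$ is at least $\tau(48N)/2\asymp N^{-\alpha}$ in absolute value. If $\varepsilon_N=o(N^{-\alpha})$, this contradicts (10) with $\eta=1/4$. ∎

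### B.10 Proof of Proposition 1

Condition on the auxiliary path. By Lemma 1 the $\tilde w_n^{(i)}$ have positive finite limits. So there are constants $0<c\le C$ with $c\le y_j\le C$ for all $j$ and $\varphi$.

The bound $\bar y$ doubles only when it is below $C$, so the number of doublings is bounded. Each trial therefore succeeds with probability bounded away from zero, and the total number of trials is $O(N)$ almost surely. Each auxiliary step needs $O(m)$ evaluations.

At a step $n$ that uses the procedure, let $p_n$ be the fraction of $j\le n$ with $y_j>\bar y$. At other steps let $p_n=0$. This is the conditional probability of a doubling, so $\mathbb E\sum_np_n<\infty$.

The retained index has law proportional to $\min(y_j,\bar y)$. Its total variation distance from the law proportional to $y_j$ is at most

$$\frac{\sum_j(y_j-\bar y)^+}{\sum_jy_j}\le\frac Cc\,p_n .$$

Couple the two laws maximally at each step, and share all other random numbers. The expected number of disagreeing draws is finite. The outputs coincide from the first acceptance after the last disagreement. ∎

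## References

- Andrieu, C. and Moulines, É. (2006). On the ergodicity properties of some adaptive MCMC algorithms. *Ann. Appl. Probab.* 16.
- Atchadé, Y. F. (2010). A cautionary tale on the efficiency of some adaptive Monte Carlo schemes. *Ann. Appl. Probab.* 20.
- Atchadé, Y. F., Lartillot, N. and Robert, C. (2013). Bayesian computation for statistical models with intractable normalizing constants. *Braz. J. Probab. Stat.* 27.
- Bercu, B., Del Moral, P. and Doucet, A. (2009). A functional central limit theorem for a class of interacting Markov chain Monte Carlo methods. *Electron. J. Probab.* 14.
- Caffo, B. S., Booth, J. G. and Davison, A. C. (2002). Empirical supremum rejection sampling. *Biometrika* 89.
- Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.
- Etemadi, N. (1981). An elementary proof of the strong law of large numbers. *Z. Wahrsch. Verw. Gebiete* 55.
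- Fort, G., Jourdain, B., Kuhn, E., Lelièvre, T. and Stoltz, G. (2015). Convergence of the Wang–Landau algorithm. *Math. Comp.* 84.
- Fort, G., Moulines, É., Priouret, P. and Vandekerkhove, P. (2014). A central limit theorem for adaptive and interacting Markov chains. *Bernoulli* 20.
- Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.
- Hesterberg, T. (1995). Weighted average importance sampling and defensive mixture distributions. *Technometrics* 37.
- Jacob, P. E., O'Leary, J. and Atchadé, Y. F. (2020). Unbiased Markov chain Monte Carlo methods with couplings. *J. R. Stat. Soc. B* 82.
- Lezaud, P. (1998). Chernoff-type bound for finite Markov chains. *Ann. Appl. Probab.* 8.
- Liang, F., Jin, I. H., Song, Q. and Liu, J. S. (2016). An adaptive exchange algorithm for sampling from distributions with intractable normalizing constants. *J. Amer. Statist. Assoc.* 111.
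- Liang, F., Liu, C. and Carroll, R. J. (2007). Stochastic approximation in Monte Carlo computation. *J. Amer. Statist. Assoc.* 102.
- Liu, Y. and Goudie, R. J. B. (2020). Stochastic approximation cut algorithm for inference in modularized Bayesian models. arXiv:2006.01584.
- Lunn, D., Spiegelhalter, D., Thomas, A. and Best, N. (2009). The BUGS project: evolution, critique and future directions. *Stat. Med.* 28.
- Mathews, J., Gopalan, G., Gattiker, J., Smith, S. and Francom, D. (2024). Sequential Monte Carlo for cut-Bayesian posterior computation. arXiv:2406.07555.
- Meyn, S. and Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.
- Plummer, M. (2015). Cuts in Bayesian graphical models. *Stat. Comput.* 25.
- Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. *Electron. Commun. Probab.* 2.
- Rudin, W. (1991). *Functional Analysis*, 2nd ed. McGraw-Hill.
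- Veach, E. and Guibas, L. J. (1995). Optimally combining sampling techniques for Monte Carlo rendering. *Proc. SIGGRAPH '95*.
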